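# Tiered Selection and the Factor Zoo: Near-Minimax Pricing of Gaussian Returns without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many factors are needed to price a factor zoo, and how much data is needed to find them. We observe $T$ iid Gaussian returns on $K$ traded assets with unknown mean and covariance. The maximal Sharpe ratio is at most one, and any asset may serve as a factor. No sparsity, factor structure or eigenvalue bound is imposed. We give a polynomial-time procedure that, with high probability, selects at most $8/\varepsilon^2$ assets and leaves every other asset with a population appraisal ratio of at most $\varepsilon$. It needs of order $\varepsilon^{-2}\log K$ observations, up to a factor polylogarithmic in $1/\varepsilon$, whereas a union bound over models asks for $\varepsilon^{-4}\log K$. Given a prior set of factors, the bound on the number of additions is proportional to the squared Sharpe ratio that the prior misses. For large $K$ and budgets of $k\le K^{1/3}$ factors, we determine the minimax pricing error up to a factor of order $\log^{3/2}(2k)$. We also construct nearly collinear zoos in which the smallest sufficient number of factors cannot be estimated, and others in which threshold-based forward selection stops with large alphas undetected.

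**Keywords:** Asset Pricing, Factor Selection, Factor Zoo, Minimax Rates, Prior Information

**JEL:** C13, C52, C55, C58, G12

## 1 Introduction

This paper shows, for Gaussian returns with a bounded Sharpe ratio, that a small set of factors pricing an entire zoo can be found with little more data than is needed to check one given model. The problem comes from Bertelsen (2022). Following Barillas and Shanken (2018), he requires the selected factors to price the traded factors that are left out. He builds prior information into a group lasso and finds that about 20 factors are needed. Stepwise searches give 15 (Swade et al., 2024) and eight (Feng et al., 2026). These counts are determined by sample alphas. They leave open whether the population alphas of a selected model are small, and whether data can reveal how many factors are required.

Existing guarantees for lasso and stepwise selection typically assume an exactly or approximately sparse model and restrict collinearity (Jiang, He, and Zhang, 2016; Feng, Giglio, and Xiu, 2020; Kozbur, 2020; Bertelsen, 2022). Both assumptions are doubtful here. Kozak, Nagel, and Santosh (2020) present evidence against sparsity, and many published factors are close copies of each other. We assume only that returns are iid Gaussian with a maximal Sharpe ratio of at most one, and we allow every asset to be selected. Mispricing is measured by the appraisal ratio, the absolute alpha divided by the residual volatility.

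If the distribution were known, the usual greedy argument (cf. Barron et al., 2008) would bring all appraisal ratios down to $\varepsilon$ with at most $1/\varepsilon^2$ factors. The difficulty is statistical. A union bound over models of that size, or a fresh sample at each step, costs $T\asymp\varepsilon^{-4}\log K$. The same power appears in greedy learning of Markov networks (Netrapalli et al., 2012). Kelner et al. (2019) dispense with condition numbers, but for special sparse graphical models.

We prove four results in this setting.

1. A procedure that we call *tiered selection* uses at most $8/\varepsilon^2$ factors and needs only $T\asymp\varepsilon^{-2}\log K$, up to logarithms of $1/\varepsilon$. It accepts groups, prior weights and a prior set of any quality.
2. For large $K$ and budgets $k\le K^{1/3}$, we find the minimax pricing error up to a factor of order $\log^{3/2}(2k)$. The bounds match up to a constant when $k\log^3(2k)\le T/\log K$.
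3. At the tolerance $\sqrt{\log K/T}$ and for large $K$, no test can reliably distinguish, in the worst case, zoos that need at most 25 factors from zoos that need of order $\min(T/\log K,K^{1/3})$.
4. Forward selection, with any threshold between a large multiple of $\sqrt{\log T/T}$ and one, has a worst-case error of order at least $T^{-1/4}$.

The method is related to adaptive data analysis. Bounding overfitting by the length of a description is due to Dwork et al. (2015) and Blum and Hardt (2015). Gribelyuk et al. (2026) use a logarithmic hierarchy of samples, with corrections that become rarer toward the top, to answer $Q$ adaptively chosen bounded means from $\tilde O(\sqrt Q/\varepsilon+1/\varepsilon^2)$ observations. Nikolov and Tang (2026) use orthogonal layers of geometrically decreasing dimension for private query release. Tiered selection shares this architecture. Their theorems do not cover our problem, since each step searches over $K$ candidates, and an appraisal ratio is a function of an unknown, possibly ill-conditioned covariance matrix. Our procedure is deterministic, and its analysis rests on the conditional distributions of successive spanning regressions.

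Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2 The Method

Let $r_1,\dots,r_T\in\mathbb R^K$, $K\ge2$, be excess returns with mean $\mu$ and covariance $\Sigma$. Test portfolios are included among the $K$ assets and may be selected. For $S\subseteq\{1,\dots,K\}$, let $\theta_S^2=\mu_S'\Sigma_{SS}^{-1}\mu_S$, with $\theta_\emptyset=0$, and let $\theta^2=\mu'\Sigma^{-1}\mu$.

For a group of assets $G$, regress the returns in $G\setminus S$ on a constant and the returns in $S$. Let $\alpha$ be the population intercept and $\Omega$ the residual covariance. By the identity of Gibbons, Ross, and Shanken (1989),

$$A_G(S):=(\alpha'\Omega^{-1}\alpha)^{1/2}=(\theta_{S\cup G}^2-\theta_S^2)^{1/2}.\tag{1}$$

For a single asset, $A_j(S)$ is the appraisal ratio. The *pricing error* of $S$ is

$$A(S)=\max_jA_j(S).$$

In a sample of size $n$, let $\hat\alpha$ be the OLS intercept and $V$ the matrix of residual sums of squares and products. We use

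$$\hat A_G(S)^2=(n-|S\cup G|)\,\hat\alpha'V^{-1}\hat\alpha=\frac{n-|S\cup G|}{n}\,(\hat\theta^2_{S\cup G}-\hat\theta^2_S),\tag{2}$$

where $\hat\theta$ is computed from sample moments with divisor $n$. Both (1) and (2) are zero if $G\subseteq S$.

The researcher supplies a prior set $S_0$, a family $\mathcal G$ of nonempty and possibly overlapping groups, and weights $\pi_G>0$ with $\sum_G\pi_G\le1$. Each group has a tolerance $\varepsilon_G\in(0,1]$. The quality of the prior set is measured by

$$\Delta=\theta^2-\theta^2_{S_0},$$

which need not be known.

Split the sample into $L$ disjoint blocks of $n=\lfloor T/L\rfloor$ observations, called *tiers*. Write $\hat A^\ell$ for (2) computed on tier $\ell$. Tier $\ell$ *flags* $G$ at $S$ if

$$\hat A^\ell_G(S)>\tau_\ell\,\varepsilon_G,\qquad \tau_\ell=\frac12+\frac{2\ell-1}{4L}.$$

**Tiered selection.**

1. Set $S=S_0$.
2. Find the lowest tier $\ell$ that flags some group at $S$. If there is none, stop.
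3. Add to $S$ the group maximizing $\hat A_G^\ell(S)/\varepsilon_G$, breaking ties by a fixed order.
4. If the sum of $\varepsilon_G^2$ over the groups added so far exceeds 8, stop. Otherwise return to step 2.

Denote the output by $\hat S$. The procedure runs at most $(K+1)L|\mathcal G|$ regressions.

The first tier does most of the work and may be overfitted. A higher tier acts only when all lower tiers are satisfied. Since the thresholds increase, each such action exposes a substantial estimation error in some tier. These errors occur in mutually orthogonal residuals, so no tier can commit many of them. The amount of work therefore halves from each tier to the next, and nothing is left undone after the last.

## 3 Theoretical Results

Throughout, $c$, $C$ and $K_0$ are positive universal constants. The values of $c$ and $C$ may change between occurrences.

### 3.1 Finding factors that price the zoo

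Fix $\delta\in(0,1/2]$. We make the following assumptions.

**(A1)** The $r_t$ are iid $\mathcal N(\mu,\Sigma)$, $\Sigma$ is positive definite, and $\theta\le1$.

**(A2)** The inputs of the procedure do not depend on the sample, and $|S_0|\le n/4$.

**(A3)** For all $G\in\mathcal G$, $\;n\varepsilon_G^2\ge C_0L^2\left(|G|+\log\frac{L}{\delta\pi_G}\right)$, where $C_0=140{,}000$.

**(A4)** For all $G\in\mathcal G$, $\;2^L\varepsilon_G^2>8\Delta$.

Only (A1) restricts the market. With monthly data it permits annualized Sharpe ratios up to $\sqrt{12}$, and it allows $K$ to be far larger than $T$. Assumption (A3) gives tighter tolerances to groups with more prior weight. We have not optimized $C_0$. Since $\Delta\le1$, (A4) can always be met by taking $L$ logarithmic in the inverse of the smallest tolerance.

**Theorem 3.1.** *Under (A1)–(A4), with probability at least $1-\delta$, tiered selection satisfies*

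1. *Pricing: $A_G(\hat S)\le\varepsilon_G$ for every $G\in\mathcal G$.*
2. *Parsimony: $\sum_{G\text{ added}}\varepsilon_G^2\le8(\theta_{\hat S}^2-\theta_{S_0}^2)\le8\Delta$.*

The pricing statement concerns population alphas at the selected set. A poor prior set can make the model larger, but it cannot invalidate that statement.

**Corollary 3.2.** *Assume (A1). Use single assets as groups, with $\pi_j=1/K$, a common tolerance $\varepsilon\in(0,1]$, $L=\lfloor\log_2(16/\varepsilon^2)\rfloor$, and a fixed prior set with $|S_0|\le T/(8L)$. If*

$$T\ge C\,L^3\,\frac{\log(KL/\delta)}{\varepsilon^2},$$

*then with probability at least $1-\delta$,*

$$A(\hat S)\le\varepsilon\qquad\text{and}\qquad|\hat S\setminus S_0|\le 8\Delta/\varepsilon^2.$$

The size bound has the right order even if the distribution is known. If the assets outside $S_0$ are $m<\Delta/\varepsilon^2$ independent factors, also independent of $S_0$, each with Sharpe ratio $\sqrt{\Delta/m}$, then all of them must be added.

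Bertelsen (2022) asks for rates that display the quality of the prior. The corollary provides one for factor selection, although for a different estimator. The prior set may also be estimated on separate data, which lets the procedure exploit sparsity when it is present.

**Corollary 3.3.** *Assume (A1), and let $\Delta_s=\theta^2-\max_{|S|=s}\theta_S^2$ for some $1\le s\le K$. Let $S_0$ maximize $\hat\theta_S$ over $|S|=s$ on one half of the sample, and run the procedure of Corollary 3.2 on the other half. If $T\ge C(L^3\varepsilon^{-2}+sL)\log(KL/\delta)$, then with probability at least $1-2\delta$,*

$$A(\hat S)\le\varepsilon\qquad\text{and}\qquad|\hat S|\le2s+24\Delta_s/\varepsilon^2.$$

If $s$ factors price the zoo exactly, at most $2s$ are selected, with no condition on eigenvalues or on the smallest coefficient. The first stage here is an exhaustive search.

### 3.2 Minimax rates and the required number of factors

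The term $\log(1/\pi_G)$ in (A3) reflects a constraint on every selection rule.

**Theorem 3.4.** *Let $\varepsilon_1,\dots,\varepsilon_K\in(0,1)$. Suppose that on every zoo satisfying (A1), a rule achieves $|\hat S|\le k$ and $A_j(\hat S)\le\varepsilon_j$ for all $j$ with probability at least $3/4$. Then*

$$\sum_{j=1}^K\exp(-T\varepsilon_j^2)\le2k.$$

Attainable tolerances therefore have the form $T\varepsilon_j^2=\log(1/(2k\pi_j))$ for some prior weights. A common tolerance requires $T\ge\varepsilon^{-2}\log(K/2k)$.

We next consider the trade-off between model size and accuracy. Put

$$u=\sqrt{\log K/T},$$

the scale of a multiple-testing threshold for appraisal ratios. Let $\mathcal Z_s$ be the class of zoos satisfying (A1) in which some set of at most $s$ assets has $A(S)\le u$. Let $R(s,k)$ be the infimum of all $\varepsilon$ for which some rule, always returning at most $k$ assets, has $\mathbb P(A(\hat S)\le\varepsilon)\ge3/4$ throughout $\mathcal Z_s$.

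**Theorem 3.5.** *If $K\ge K_0$, $T\ge\log K$ and $1\le s\le k\le K^{1/3}$, then*

$$c\min\left\{u\sqrt s,\ \frac1{\sqrt k}+u\right\}\le R(s,k)\le C\min\left\{u\sqrt s,\ \frac1{\sqrt k}+u\log^{3/2}(2k)\right\}.$$

The term $u\sqrt s$ is attained by searching exhaustively for the good small model. The other term is attained by tiered selection, which does not use the existence of that model. No rule improves substantially on the better of the two. When $k\log^3(2k)\le T/\log K$, the theorem gives $R(s,k)\asymp\min\{u\sqrt s,k^{-1/2}\}$.

Define the *required number of factors* as $N(\varepsilon)=\min\{|S|:A(S)\le\varepsilon\}$. By (1), repeatedly adding a mispriced asset shows that $N(\varepsilon)\le1/\varepsilon^2$.

**Theorem 3.6.** *Let $K\ge K_0$ and $\varepsilon\ge u$. Let the integers $s,k$ satisfy $24\varepsilon^2/u^2<s\le k<1/(32\varepsilon^2)$ and $k\le K^{1/3}$. For every test of $N(\varepsilon)\le s$ against $N(\varepsilon)>k$ under (A1), the two worst-case error probabilities sum to at least $1-2K^{-1/12}$.*

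At $\varepsilon=u$ one may take $s=25$. In a large enough zoo, the data may thus be unable to locate $N(\varepsilon)$ between a constant and its largest possible order. Finding a sufficient set of factors is much easier than learning how many are necessary.

### 3.3 Forward selection

Forward selection with threshold $\tau$ uses the full sample. It starts from the empty set and adds the asset with the largest $\hat A_j(S)$ for as long as that value exceeds $\tau$.

**Theorem 3.7.** *There is a universal $C_1$ such that the following holds whenever $T\ge2$ and $C_1\sqrt{\log T/T}\le\tau\le1$. For some zoo with $K\le T$ satisfying (A1), with probability at least $1-C/T$, forward selection returns a set $S$ with*

$$A(S)\ge c\max\left\{\tau,\frac1{\tau\sqrt T}\right\}\ge c\,T^{-1/4}.$$

At the smallest threshold covered, every sample appraisal ratio is $O(\sqrt{\log T/T})$, yet one population ratio is at least $c/\sqrt{\log T}$. On the same zoo, tiered selection attains an error of order $T^{-1/2}\log^2T$.

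## 4 Conclusion

Under (A1), any zoo can be priced to tolerance $\varepsilon$ by $O(\varepsilon^{-2})$ of its own members, and such a set can be found in polynomial time at nearly the parametric rate. Prior information reduces the size bound without endangering validity. In the worst case, however, the smallest sufficient size cannot be learned, and insignificant sample alphas after forward selection do not imply small population alphas.

The results have limits. They control individual assets or specified groups, and do not bound the joint distance $\theta^2-\theta_{\hat S}^2$ in general. The constants are too large to give numerical guarantees for five-year windows. The constructions behind Theorems 3.5–3.7 use nearly collinear assets. Whether the factor $L^3$ can be removed, and whether the results extend to non-Gaussian or dependent returns, remain open.

## A Preliminary lemmas

Consider a sample of size $n\ge400$ satisfying (A1). Let $R_S$ be the matrix of returns on $S$ and $\iota$ the vector of ones. Let $h(S)$ be the residual sum of squares from regressing $\iota$ on $R_S$. The Sherman–Morrison formula gives $h(S)=n/(1+\hat\theta_S^2)$.

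**Lemma A.1.** *Fix $S$ and a nonempty $G$ with $|S\cup G|\le n/2$.*

1. *$\mathbb P(h(S)<n/25)\le2e^{-n/50}$.*
2. *If $|G|\le x\le n/64$, then on the event $h(S)\ge n/25$,*

$$\mathbb P\left(|\hat A_G(S)-A_G(S)|>33\sqrt{x/n}\ \middle|\ R_S\right)\le3e^{-x}.$$

*Proof.* We use two standard facts. First, for $Z\sim\mathcal N(0,I_d)$, each of the events $\|Z\|>\sqrt d+t$ and $\|Z\|<\sqrt d-1-t$ has probability at most $e^{-t^2/2}$. Second, if $V\sim\text{Wishart}_d(p,\Omega)$ with $p\ge d$ is independent of a nonzero vector $y$, then $y'\Omega^{-1}y/y'V^{-1}y$ is $\chi^2_{p-d+1}$ and independent of $y$ (Muirhead, 1982, Theorem 3.2.12).

For part 1, take $S\neq\emptyset$. The second fact gives

$$\hat\theta_S^2\overset d=\|\sqrt n\,a+Z\|^2/\chi^2_{n-|S|},\qquad\|a\|=\theta_S,\tag{3}$$

with $Z\in\mathbb R^{|S|}$ independent of the denominator. Take $t=\sqrt n/5$. Outside an event of probability $2e^{-n/50}$, the numerator is at most $4n$ and the denominator is at least $0.45^2n$. Hence $\hat\theta_S^2<24$.

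For part 2, we may assume $d=|G\setminus S|\ge1$. Given $R_S$, we have $\hat\alpha\sim\mathcal N(\alpha,\Omega/h(S))$, independently of $V\sim\text{Wishart}_d(n-|S|-1,\Omega)$. With $\nu=n-|S\cup G|$, it follows that

$$\hat A_G(S)=\frac{\|a+Z/\sqrt{h(S)}\|}{U},\qquad\|a\|=A_G(S)\le1,\quad Z\sim\mathcal N(0,I_d),\quad\nu U^2\sim\chi^2_\nu.$$

Take $t=\sqrt{2x}$. Outside an event of probability $3e^{-x}$, we have $\|Z\|\le2.5\sqrt x$ and $|U-1|\le3.6\sqrt{x/n}<1/2$. The error is then at most $2(12.5+3.6)\sqrt{x/n}$. □

**Lemma A.2.** *If $s\ge1$ and $s\log(K/\delta)\le cn$, then with probability at least $1-\delta$,*

$$|\hat A_G(S)-A_G(S)|\le C\sqrt{s\log(K/\delta)/n}\quad\text{for all }|S|,|G|\le s.$$

*Proof.* Apply Lemma A.1 with $x=2s\log(K+1)+\log(6/\delta)$, and take a union bound over at most $(K+1)^{2s}$ pairs. □

## B Proof of Theorem 3.1 and its corollaries

Call $\varepsilon_G^2$ the *weight* of $G$, and put $c_G=n\varepsilon_G^2/(C_0L^2)$. By (A3),

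$$c_G\ge|G|,\qquad\sum_Ge^{-c_G}\le\frac{\delta}{eL},\qquad n\ge C_0(1+\log(L/\delta)).\tag{4}$$

A sequence of groups of total weight at most 9 has $\sum c_G\le n/1000$. Together with $S_0$ it contains at most $n/2$ assets, so Lemma A.1 applies to every regression below.

Say that tier $\ell$ *errs* at $(S,G)$ if

$$|\hat A^\ell_G(S)-A_G(S)|>\varepsilon_G/(4L).$$

Write $h_\ell$ for $h$ computed on tier $\ell$. Since $33\sqrt{8/C_0}\le1/4$, Lemma A.1 with $x=8c_G$ shows that, for fixed $(S,G)$,

$$\mathbb P\left(\text{tier }\ell\text{ errs at }(S,G),\ h_\ell(S)\ge n/25\ \middle|\ R^\ell_S\right)\le3e^{-8c_G}.\tag{5}$$

**Step 1: the extended path.** Each addition made by the procedure is a *move* $(S,G)$, where $S$ is the set before $G$ is added. Its *level* is the tier that chose it. If the procedure stops at step 2 and some $G$ has $A_G(\hat S)>\varepsilon_G$, append one such move $(\hat S,G)$ and give it level $L+1$. The total weight before any move is at most 8, so the extended path has weight at most 9.

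Let $W_\ell$ be the total weight of the moves of level at least $\ell$. For $\ell\le L$, let $E_\ell$ be the total weight of those among them at which tier $\ell$ errs. Steps 2 and 3 show that, with probability at least $1-\delta$,

$$E_\ell\le W_\ell/4\qquad(\ell=1,\dots,L).\tag{6}$$

**Step 2: a uniform bound on $h$.** The number of sequences of groups with weight at most 9 is at most

$$e^{n/1000}\sum_{p\ge0}\Big(\sum_Ge^{-c_G}\Big)^p\le2e^{n/1000}.$$

Consider all sets $S$ formed by adding such a sequence to $S_0$. By Lemma A.1 and (4), $h_\ell(S)\ge n/25$ for all these sets and all $\ell$, except with probability $4Le^{n/1000-n/50}\le\delta/2$.

**Step 3: describing the path without tier $\ell$.** Fix $\ell\le L$ and condition on tiers $1,\dots,\ell-1$. Tier $\ell$ keeps its original distribution.

Given a sequence of groups $H_1,\dots,H_p$, construct sets as follows. Starting from $S_0$, run the procedure using only the tiers below $\ell$ until none of them flags a group. Call the resulting set $U_1$. Add $H_1$, run the lower tiers again to obtain $U_2$, add $H_2$, and continue. Call the sequence *admissible* if the total weight accumulated before each $H_i$ is at most 8.

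The sets $U_i$ are now nonrandom, and $U_i\cup H_i\subseteq U_{i+1}$. A move of level at least $\ell$ occurs only when the lower tiers flag nothing. Hence the actual moves of level at least $\ell$ are exactly the pairs $(U_i,H_i)$ of some admissible sequence.

Fix an admissible sequence, and let $I_i$ indicate the event in (5) for $(U_i,H_i)$. By nesting, $I_1,\dots,I_{i-1}$ are functions of $R^\ell_{U_i}$. By (5),

$$\mathbb E\left[\exp(8c_{H_i}I_i)\mid R^\ell_{U_i}\right]\le4.$$

Iterated conditioning and Markov's inequality give

$$\mathbb P\Big(\sum_ic_{H_i}I_i>\frac14\sum_ic_{H_i}\Big)\le\prod_{i=1}^p4e^{-2c_{H_i}}.$$

By (4), $\rho:=\sum_G4e^{-2c_G}\le4\delta^2/(eL)^2$. Summing over all nonempty admissible sequences gives at most $\rho/(1-\rho)\le\delta/(2L)$. Since $c_G$ is proportional to the weight of $G$, a union bound over $\ell$ together with Step 2 proves (6).

**Step 4: geometric decay.** Assume (6), and consider a move $(S,G)$ of level $\ell'>\ell$. Tier $\ell$ did not flag it, so $\hat A_G^\ell(S)\le\tau_\ell\varepsilon_G$.

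- If $\ell'\le L$, then $\hat A_G^{\ell'}(S)>(\tau_\ell+\frac1{2L})\varepsilon_G$, so tier $\ell$ or tier $\ell'$ errs.
- If $\ell'=L+1$, then $A_G(S)>\varepsilon_G\ge(\tau_\ell+\frac1{4L})\varepsilon_G$, so tier $\ell$ errs.

Therefore

$$W_{\ell+1}\le\sum_{j=\ell}^LE_j\le\frac14\sum_{j=\ell}^LW_j.$$

We claim that $W_{\ell+1}\le W_\ell/2$ for all $\ell\le L$. This is immediate for $\ell=L$. If it holds for all larger indices, then $\sum_{j=\ell+1}^LW_j\le2W_{\ell+1}$. Thus $W_{\ell+1}\le W_\ell/4+W_{\ell+1}/2$, which proves the claim by downward induction.

**Step 5: conclusion.** Moves at which their own tier errs have total weight at most $\sum_\ell E_\ell\le W_1/2$. Every other move, including an appended one, has $A_G(S)>\varepsilon_G/2$. By (1), the values $A_G(S)^2$ telescope along the path. If $S^+$ is its final set, then

$$W_1/8\le\theta_{S^+}^2-\theta_{S_0}^2\le\Delta\le1.\tag{7}$$

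Hence $W_1\le8$, and the procedure stopped at step 2. An appended move would satisfy

$$\varepsilon_G^2=W_{L+1}\le2^{-L}W_1\le2^{-L}\,8\Delta,$$

contradicting (A4). So no move was appended, which is the pricing statement. Then $S^+=\hat S$, and (7) is the parsimony statement. □

*Proof of Corollary 3.2.* We have $n\ge T/(2L)$ and $2^L\varepsilon^2>8$, so (A2)–(A4) hold. □

*Proof of Corollary 3.3.* Let $S^*$ attain $\Delta_s$, and let $\gamma$ be the bound in Lemma A.2 for the first half of the sample. Since $\hat\theta_{S_0}\ge\hat\theta_{S^*}$, (2) gives $\hat A_{S^*}(S_0)\le\hat A_{S_0}(S^*)$. With probability at least $1-\delta$, therefore,

$$A_{S^*}(S_0)\le A_{S_0}(S^*)+2\gamma\le\sqrt{\Delta_s}+2\gamma.$$

It follows that $\Delta\le\Delta_s+A_{S^*}(S_0)^2\le3\Delta_s+8\gamma^2$. The condition on $T$ ensures $64\gamma^2/\varepsilon^2\le s$. Apply Corollary 3.2 conditionally on the first half. □

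## C Proof of Theorem 3.4

Let $\Sigma=I$. Under $\mathbb P_0$ all means are zero. Under $\mathbb P_j$, asset $j$ has mean $t_j\in(\varepsilon_j,1]$ and the others have mean zero. The event $B_j=\{j\in\hat S,\ |\hat S|\le k\}$ must have $\mathbb P_j(B_j)\ge3/4$.

The likelihood ratio has second moment $e^{Tt_j^2}$ under $\mathbb P_0$, so Cauchy–Schwarz gives $\mathbb P_0(B_j)\ge\frac9{16}e^{-Tt_j^2}$. Now use $\sum_j\mathbb P_0(B_j)\le k$ and let $t_j\downarrow\varepsilon_j$. □

## D Proof of Theorems 3.5 and 3.6

**Upper bounds.** Since $A(S)\le1$, the bound $Cu\sqrt s$ is trivial unless $s\log K\le cT$. In that case, minimize $\max_j\hat A_j(S)$ over $|S|\le s$. Lemma A.2 with $\delta=1/4$ gives $A(\hat S)\le u+Cu\sqrt s$ on $\mathcal Z_s$.

For the other bound, take

$$L=\lfloor\log_2k\rfloor+1,\qquad\varepsilon^2=8/k+2C_0L^3\log(4eKL)/T.$$

We may assume $\varepsilon\le1$. Theorem 3.1 applies with $S_0=\emptyset$, single assets, uniform weights and $\delta=1/4$. It gives $A(\hat S)\le\varepsilon$ and $|\hat S|\le8/\varepsilon^2\le k$. On the failure event, replace any output with more than $k$ assets by $\emptyset$.

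**The lower bound $u/2$.** The zoos $\mathbb P_j$ of Appendix C belong to $\mathcal Z_s$. If a tolerance below $u/2$ were attainable, that argument with $t_j=u/2$ would give $K^{3/4}\le2k$. This is false for large $K$.

**A family of zoos.** Put

$$M=\lfloor K/(2s)\rfloor,\qquad\eta=\min\{u/\sqrt6,\ (8sk)^{-1/2}\},\qquad b=\eta\sqrt s.$$

Then $e^{T\eta^2}/M\le4K^{-1/2}$. For $J\in\{1,\dots,M\}^s$, let $\mathbb P_J$ make the following variables independent normals with unit variance:

- $y_1,\dots,y_s$ and $w$, each with mean $b$;
- $z_{ij}$ for $i\le s$ and $j\le M$, with mean $\eta\,1\{j=J_i\}$;
- $v_l$ for $l\le2k+2$, with mean $(-1)^lb$.

Let $\mathbb P_*$ be the same law with all $z_{ij}$ centered. For a small $\kappa>0$, the assets are

$$f_{ij}=y_i+\kappa z_{ij},\qquad x_l=\sum_{i=1}^sy_i+\kappa\sqrt s\,w+\kappa^2v_l.$$

Add independent centered assets to reach a total of $K$. The covariance matrix is positive definite and is the same under all these laws. The squared Sharpe ratio is at most the sum of the squared latent means, so $\theta^2\le(s+2k+4)b^2<1$.

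Identify each asset with its vector of coefficients on the latent variables. An appraisal ratio is then the absolute mean, divided by the norm, of the component orthogonal to the span of $S$. Fix $S$ with $|S|\le k$. Let $I=\{l:x_l\in S\}$ and $I_i=\{j:f_{ij}\in S\}$, and use bars for averages over these sets. Put

$$F=\frac1s\sum_{i=1}^s\frac{1\{J_i\in I_i\}}{|I_i|},$$

with $0/0=0$, and put $F=0$ under $\mathbb P_*$. We let $\kappa\to0$ in three cases.

*(a) $I\ne\emptyset$.* Indices of both parities remain outside $I$. Choose $l\notin I$ so that $d=v_l-\bar v$ has absolute mean at least $b$. Then $x_l-\bar x=\kappa^2d$ and $1\le\|d\|^2\le2$.

The span of $S$ is generated by $\bar x$, the differences $v_{l'}-v_{l''}$ within $I$, and the remaining selected assets. The vector $d$ is orthogonal to all these generators except $\bar x$, and $|\langle d,\bar x\rangle|\le\kappa^2$. Because of $w$, the component of $\bar x$ orthogonal to the other generators has norm at least $\kappa$. The projection of $d$ on the span therefore has norm at most $\kappa$. The limiting appraisal ratio of $x_l$ is at least $b/\sqrt2$.

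*(b) $I=\emptyset$ and some $I_i=\emptyset$.* Then $f_{i1}$ is orthogonal to $S$, and its appraisal ratio tends to $b$.

*(c) $I=\emptyset$ and no $I_i$ is empty.* For each $l$,

$$\kappa^{-1}\Big(x_l-\sum_i\bar f_i\Big)\to\sqrt s\,w-\sum_i\bar z_i.$$

The span of $S$ converges to that of the $y_i$, the differences $z_{ij}-z_{ij'}$ within each $I_i$, and the selected padding assets. The displayed limit is orthogonal to that span. Its mean is $\sqrt s\,b(1-F)$ and its variance lies in $[s,2s]$. The limiting appraisal ratio of $x_l$ is thus at least $b(1-F)/\sqrt2$, and it is zero if $F=1$.

Under $\mathbb P_J$, the set $\{f_{iJ_i}:i\le s\}$ has $F=1$. Relative to it, each other $f_{ij}$ has limiting residual direction $z_{ij}-z_{iJ_i}$ and limiting appraisal ratio $\eta/\sqrt2<u$.

There are finitely many pairs $(S,J)$, so one $\kappa>0$ ensures all of the following:

1. Every $\mathbb P_J$ belongs to $\mathcal Z_s$.
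2. Under $\mathbb P_J$, if $|S|\le k$ and $F\le1/2$, then $A(S)\ge b/3$.
3. Under $\mathbb P_*$, if $|S|\le k$, then $A(S)\ge b/2$.

We may give the statistician all the latent observations. Let $\Lambda_{ij}$ be the likelihood ratio for shifting the mean of $z_{ij}$ from $0$ to $\eta$. When the $z_{ij}$ are centered, these ratios are independent with mean 1 and second moment $e^{T\eta^2}$.

**Completion of Theorem 3.5.** Draw $J$ uniformly. For a rule with output $\hat S$, fix $i$ and put $p_j=1\{j\in I_i\}/|I_i|$, so that $\sum_jp_j^2\le1$. Condition on the other coordinates of $J$, and let $\mathbb E_0$ denote expectation with $z_{i1},\dots,z_{iM}$ centered. Cauchy–Schwarz gives

$$\mathbb E\,p_{J_i}=\frac1M\sum_j\mathbb E_0[\Lambda_{ij}p_j]\le(e^{T\eta^2}/M)^{1/2}\le2K^{-1/4}.$$

Hence $\mathbb P(F>1/2)\le4K^{-1/4}<1/2$ for large $K$. Properties 1 and 2 give $R(s,k)\ge b/3$. Since $b=\min\{u\sqrt{s/6},(8k)^{-1/2}\}$, combining this with $R(s,k)\ge u/2$ proves the lower bound. □

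**Completion of Theorem 3.6.** The hypotheses imply $b>2\varepsilon$. By properties 1 and 3, $N(\varepsilon)\le s$ under every $\mathbb P_J$, while $N(\varepsilon)>k$ under $\mathbb P_*$.

The uniform mixture of the $\mathbb P_J$ has likelihood ratio $\prod_iM^{-1}\sum_j\Lambda_{ij}$ with respect to $\mathbb P_*$. Its chi-squared divergence is

$$\left(1+\frac{e^{T\eta^2}-1}{M}\right)^s-1\le\exp(4K^{-1/6})-1\le8K^{-1/6}$$

for large $K$. The total variation distance is at most half the square root of this quantity, hence at most $2K^{-1/12}$. □

## E Proof of Theorem 3.7

We take $C_1$ large, which also forces $T$ to be large. Consider first two independent assets with Sharpe ratios $\tau/2$ and $0$. By Lemma A.1, neither is selected, with probability $1-O(1/T)$. This gives the bound $\tau/2$, which suffices if $\tau>1/16$. It remains to obtain $c/(\tau\sqrt T)$ for $\tau\le1/16$. As in Freedman (1983) and Dwork et al. (2015), many small selection biases will be made to accumulate.

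**The zoo.** Put

$$a=4\tau,\qquad m=\Big\lfloor\frac1{2a^2}\Big\rfloor,\qquad\bar h_i=\frac{T-i}{1+ia^2},\qquad b=\sqrt{\frac2{\pi m}}\sum_{i=1}^m\bar h_i^{-1/2}.$$

Then $m\le T/100$, $\bar h_i\in[T/2,T]$ and $c/(\tau\sqrt T)\le b\le1/2$.

Take independent unit-variance normals $y_1,\dots,y_m$ with mean $a$, $y_{m+1}$ with mean $a/2$, $z_1,\dots,z_m$ with mean $0$, and $w$ with mean $b$. Set $y_0=0$. The $2m+2$ assets are

$$f_i^\pm=y_i-y_{i-1}\pm\kappa z_i\quad(i\le m),\qquad g_1=y_{m+1}-\tfrac12y_m,\qquad g_2=y_{m+1}+\tfrac12\kappa\sqrt m\,w.$$

They satisfy (A1) for every $\kappa>0$. By (1) and (2), sample and population appraisal ratios depend only on the spans before and after an addition. They are continuous in those spans, because the latent sample covariance is almost surely nonsingular. We fix the latent sample and let $\kappa\to0$.

**The order of selection.** Suppose that $i\le m$ and that the selected set consists of one member of each of the first $i-1$ pairs. Its span tends to that of $y_1,\dots,y_{i-1}$. The candidates add the following limiting directions.

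| Candidate | Direction | Population appraisal ratio |
|---|---|---|
| $f_i^\pm$ | $y_i$ | $4\tau$ |
| $f_j^\pm$, $j>i$ | $y_j-y_{j-1}$ | $0$ |
| Unselected member of pair $j<i$ | $z_j$ | $0$ |
| $g_1$ | $y_{m+1}-y_m/2$ | $0$ |
| $g_2$ | $y_{m+1}$ | $2\tau$ |

At stage $m+1$, both $g_1$ and $g_2$ add the direction $y_{m+1}$, with ratio $2\tau$. At stages $m+1$ and $m+2$, the unselected members of the pairs add the directions $z_j$, with ratio $0$.

These are at most $T^2$ fixed regressions. By Lemma A.1 with $x=3\log T$, all their sample ratios differ from the population values by less than $\tau/2$, with probability $1-O(1/T)$. On that event, for small $\kappa$, forward selection takes one member of each pair in order, and then one of $g_1,g_2$. After that, only the other of $g_1,g_2$ can exceed the threshold.

**The signs.** From here on, the same letters also denote sample vectors in $\mathbb R^T$. Let $\xi_i$ be the residual of $\iota$ on $y_1,\dots,y_i$, and put $h_i=\|\xi_i\|^2$. By (3), Lemma A.1 and Gaussian concentration, with probability $1-O(1/T)$,

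$$h_i=\bar h_i\left(1+O(\sqrt{\log T/T})\right)\quad(i\le m),\qquad h_{m+1}\ge T/25.\tag{8}$$

Given the earlier $y$'s, $y_i'\xi_{i-1}\sim\mathcal N(ah_{i-1},h_{i-1})$. With probability $1-O(1/T)$, therefore, the coefficient $\beta_i$ on $y_i$ in the regression defining $\xi_i$ is positive for every $i\le m$.

Maximizing (2) at a given stage is the same as minimizing $h$. Perturb the newest column by $tz_i$. At $\kappa=t=0$, the derivative of the residual sum of squares with respect to $t$ is $-2\beta_iz_i'\xi_i$. For small $\kappa$, the selected member of pair $i$ thus has sign

$$\sigma_i=\operatorname{sign}(z_i'\xi_i).$$

**The last regression.** We have the exact identity

$$g_2-g_1-\frac12\sum_{i=1}^mf_i^{\sigma_i}=\frac{\kappa\sqrt m}2\,q,\qquad q=w-\frac1{\sqrt m}\sum_{i=1}^m\sigma_iz_i.$$

In the limit, the remaining asset therefore adds the direction $q$ to $y_1,\dots,y_{m+1}$. For every fixed vector of signs, its population appraisal ratio tends to $b/\sqrt2$.

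Write $\xi=\xi_{m+1}$ and $h=h_{m+1}$. The sample intercept of $q$ is $\hat\alpha=q'\xi/h$. Condition on the $y$'s. The variables $\sigma_iz_i'\xi/\sqrt h$ are independent, and each has the absolute value of a standard normal. Since $\xi'\xi_i=\xi'\iota=h$, their means are $\sqrt{2h/(\pi h_i)}$. Also $w'\xi/h\sim\mathcal N(b,1/h)$, independently of them. Thus

$$\hat\alpha=b-\sqrt{\frac2{\pi m}}\sum_{i=1}^mh_i^{-1/2}+\frac{\zeta}{\sqrt h},$$

where $\zeta$ is conditionally centered and sub-Gaussian with a universal constant. By (8) and the definition of $b$, we have $|\hat\alpha|\le C\sqrt{\log T/T}$ with probability $1-O(1/T)$, where $C$ does not depend on $C_1$.

Given the $y$'s and $z$'s, the residual sum of squares of $q$ is noncentral chi-squared with $T-m-2$ degrees of freedom. It exceeds $(T-m-2)/4$ with probability $1-O(1/T)$. The limiting sample appraisal ratio is then at most $2|\hat\alpha|$, which is below $\tau$ for large $C_1$. Forward selection stops.

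For almost every latent sample in the intersection of these events, the description above is valid for all sufficiently small $\kappa$. We can therefore fix a nonrandom $\kappa>0$ for which it holds with probability $1-O(1/T)$, and for which the remaining asset has population appraisal ratio at least $b/2$ for every vector of signs. On that event, $A(S)\ge b/2\ge c/(\tau\sqrt T)$. □
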